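# Nearly sharp constants for the semidefinite bound on mixing rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahale's semidefinite bound $\mu$ is the best estimate of the relaxation time $\tau$ of a reversible Markov chain that multicommodity flows and length functions can give. We show that, for large $n$, the worst ratio $\mu/\tau$ over chains with at most $n$ states lies between $0.1201\ln^2 n$ and $(0.125+o(1))\ln^2 n$. For each fixed integer $d\ge3$, we determine the largest $\mu$ among such chains with second eigenvalue at most $2\sqrt{d-1}/d$. It is $(1+o(1))\log_{d-1}^2 n$, and Ramanujan graphs attain it asymptotically.

We also estimate the constant in Bourgain's theorem, on which Kahale's analysis rests. Every $n$-point metric space embeds in Hilbert space with distortion at most $(1/\sqrt2+o(1))\ln n$. Known cubic graphs of large girth yield spaces that need distortion $0.52\ln n$ for infinitely many $n$. If the Moore bound on the girth of cubic graphs has the right leading constant, then $1/\sqrt2$ is within 2% of optimal.

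## 1 Introduction

Consider an irreducible, reversible Markov chain on a set $V$ of $n\ge2$ states. Write $P$ for its transition matrix, $\pi$ for its stationary distribution, and $Q(x,y)=\pi(x)P(x,y)$. If $\lambda_1$ is the second largest eigenvalue of $P$, the relaxation time $\tau=1/(1-\lambda_1)$ is the least number such that

$$\sum_{x,y}\pi(x)\pi(y)\|f(x)-f(y)\|^2\le\tau\sum_{x,y}Q(x,y)\|f(x)-f(y)\|^2 \tag{1}$$

for every map $f$ from $V$ to a Hilbert space.

Diaconis and Stroock [8] and Sinclair [21] bounded $\tau$ by routing paths or flows between all pairs of states. Kahale [13] optimized over both the flow and the lengths of the edges. He showed [13, Th. 4.2] that the resulting bound $\mu\ge\tau$ can be computed by semidefinite programming, and that

$$\mu=\max_l\frac{\sum_{x,y}\pi(x)\pi(y)\,\mathrm{dist}_l(x,y)^2}{\sum_{(x,y)\in E}Q(x,y)\,l(x,y)^2}. \tag{2}$$

Here $E$ consists of the ordered pairs $x\ne y$ with $Q(x,y)>0$, the length function $l$ on $E$ is symmetric and non-negative, and $\mathrm{dist}_l$ is the shortest-path distance.

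From Bourgain's embedding theorem [5, 14], Kahale deduced that $\mu=O(\tau\log^2n)$, and he observed that expanders attain this order. Only the constant can therefore be improved in the worst case. Let $\mathrm{gap}(n)$ be the supremum of $\mu/\tau$ over all chains with at most $n$ states. Throughout the paper, chains are irreducible and reversible, and

$$\theta=\arcsin(1/3)=\arccos(2\sqrt2/3).$$

**Theorem 1.1** *We have*

$$0.1201<\frac{\theta^2}{2\ln^22}\le\liminf_{n\to\infty}\frac{\mathrm{gap}(n)}{\ln^2n}\le\limsup_{n\to\infty}\frac{\mathrm{gap}(n)}{\ln^2n}\le\frac18 .$$

The two constants differ by a factor of less than $1.041$. We do not determine the exact constant.

The right-hand side of Eq. 2 has also been studied as a nonlinear spectral gap. The order $\log^2n$ follows from Matoušek's extrapolation argument [18], and Naor [19] relates such inequalities to embeddings with small average distortion. We know of no earlier work that locates the leading constant.

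The closest sharp inequalities concern infinite spaces. Brooks [6] bounded the bottom of the spectrum of a manifold in terms of its volume growth. Gouëzel, Mathéus and Maucourant [11] showed that a symmetric random walk on a group with growth rate $v$ and unit mean squared step has spectral radius at least $1/\cosh(v/2)$. Our upper bound is a counterpart of their inequality for finite chains without any symmetry. For Ramanujan graphs with unit lengths, the typical distance was found by Lubetzky and Peres [16] and by Sardari [20].

In Section 2, we prove the upper bound of Theorem 1.1 from a maximal inequality, without using Bourgain's theorem. In Section 3, we give the examples for the lower bound. We also show that Ramanujan graphs asymptotically maximize $\mu$ among all chains that obey the same eigenvalue bound. In Section 4, we prove Bourgain's theorem with distortion $(1/\sqrt2+o(1))\ln n$, and derive lower bounds on the distortion from graphs of large girth. These show that even the optimal constant in Bourgain's theorem would not give Theorem 1.1. Section 5 treats the Laplacian of a graph.

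## 2 Bounding μ via a maximal inequality

We write $\mathbf E$ and $\mathrm{Var}$ for mean and variance under $\pi$. For real $f$, the left-hand side of Eq. 1 is $2\,\mathrm{Var}f$.

Given $a>0$ and $u\in\mathbb R^N$, let $S(u)$ be the Euclidean unit vector proportional to $(e^{au_1},\dots,e^{au_N})$. Besson, Courtois and Gallot [3] used maps of this form to study volume entropy. The next lemma is a form of Kantorovich's inequality.

**Lemma 2.1** *For all $u,v\in\mathbb R^N$, we have $\langle S(u),S(v)\rangle\ge\operatorname{sech}(a\|u-v\|_\infty)$.*

**Proof** Put $b=a\|u-v\|_\infty$, $p_i=S(u)_i^2$ and $z_i=e^{a(v_i-u_i)}$. Then

$$\langle S(u),S(v)\rangle=\frac{\sum_ip_iz_i}{(\sum_ip_iz_i^2)^{1/2}}.$$

Since $e^{-b}\le z_i\le e^b$, we have $1+z_i^2\le2z_i\cosh b$. Hence

$$2\Big(\sum_ip_iz_i^2\Big)^{1/2}\le1+\sum_ip_iz_i^2\le2\cosh b\,\sum_ip_iz_i .\qquad■$$

**Proposition 2.2** *Let $g=(g_1,\dots,g_N):V\to\mathbb R^N$ satisfy $\mathbf Eg=0$ and*

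$$\sum_{x,y}Q(x,y)\|g(x)-g(y)\|_\infty^2\le1.$$

*If $a>0$ is such that $c=1-\tau(1-\operatorname{sech}a)$ is positive, then*

$$\mathbf E\max_ig_i\le\frac{\ln(4N/c)}{2a}+\sqrt{\frac{8\tau}{c}} .$$

**Proof** Let $\Phi(x)=S(g(x))$. We bound $\|\mathbf E\Phi\|$ from below and from above.

The function

$$\operatorname{sech}\sqrt s=\prod_{k\ge1}\Big(1+\frac{4s}{(2k-1)^2\pi^2}\Big)^{-1},\qquad s\ge0,$$

is decreasing and convex, because each factor is decreasing and log-convex. Since $Q$ is a probability distribution on $V\times V$, Lemma 2.1 and Jensen's inequality give

$$\sum_{x,y}Q(x,y)\langle\Phi(x),\Phi(y)\rangle\ge\operatorname{sech}a .$$

The values of $\Phi$ are unit vectors, so Eq. 1 yields $2-2\|\mathbf E\Phi\|^2\le\tau(2-2\operatorname{sech}a)$. That is,

$$\|\mathbf E\Phi\|\ge\sqrt c. \tag{3}$$

Now define

$$F(x)=\frac1{2a}\ln\sum_ie^{2ag_i(x)},\qquad M=\mathbf EF .$$

Then $F\ge\max_ig_i$ and $\Phi_i=e^{a(g_i-F)}$. Also, $|F(x)-F(y)|\le\|g(x)-g(y)\|_\infty$. The function $g_i-F$ thus has mean $-M$ and, by Eq. 1, variance at most $2\tau$.

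Let $s=\sqrt{8\tau/c}$. By Chebyshev's inequality, the set $A_i=\{g_i-F>s-M\}$ has $\pi(A_i)\le c/4$. Applying the Cauchy–Schwarz inequality on $A_i$, we get

$$\mathbf E\Phi_i\le e^{a(s-M)}+\frac{\sqrt c}2\,(\mathbf E\Phi_i^2)^{1/2}.$$

As $\sum_i\mathbf E\Phi_i^2=1$, the triangle inequality in $\mathbb R^N$ gives

$$\|\mathbf E\Phi\|\le\sqrt N\,e^{a(s-M)}+\frac{\sqrt c}2 .$$

Comparison with Eq. 3 shows that $M\le s+\ln(4N/c)/(2a)$. ■

**Theorem 2.3** *For any chain on $n$ states, and for $a$ and $c$ as in Proposition 2.2,*

$$\sqrt\mu\le\frac{\ln(4n/c)}{2a}+4\sqrt{\frac\tau c}. \tag{4}$$

**Proof** Take $l$ optimal in Eq. 2, scaled so that the denominator is 1. Let

$$m(z)=\sum_x\pi(x)\,\mathrm{dist}_l(x,z),\qquad g_z(x)=m(z)-\mathrm{dist}_l(x,z).$$

The $n$ functions $g_z$ have mean zero, and each changes by at most $l(x,y)$ along an edge $(x,y)$. Moreover, $\max_zg_z(x)\ge g_x(x)=m(x)$. By Proposition 2.2,

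$$\mathbf Em\le\frac{\ln(4n/c)}{2a}+\sqrt{\frac{8\tau}c}.$$

The function $m$ also changes by at most $l(x,y)$ along $(x,y)$. By Eq. 1, therefore, $m$ and each $g_z$ have variance at most $\tau/2$. It follows that

$$\mu=(\mathbf Em)^2+\mathrm{Var}\,m+\sum_z\pi(z)\,\mathrm{Var}\,g_z\le(\mathbf Em)^2+\tau .$$

Since $c\le1$ and $\sqrt8+1<4$, this proves Eq. 4. ■

**Corollary 2.4** *Every chain on $n$ states satisfies*

$$\sqrt{\mu/\tau}\le\frac{\ln n}{\sqrt8}+O\big((\ln n)^{1/3}\big), \tag{5}$$

*with an absolute implied constant. If $q>1$ is real and $\lambda_1\le2\sqrt q/(q+1)$, then*

$$\sqrt\mu\le\log_qn+O_q\big((\ln n)^{1/3}\big). \tag{6}$$

**Proof** Let $\delta=\min(1/2,(\ln n)^{-2/3})$. For Eq. 5, take $a=\sqrt{2(1-\delta)/\tau}$. Since $\operatorname{sech}a\ge1-a^2/2$, we have $c\ge\delta$, and Eq. 4 gives

$$\sqrt{\mu/\tau}\le\frac{\ln(4n/\delta)}{\sqrt{8(1-\delta)}}+\frac4{\sqrt\delta}=\frac{\ln n}{\sqrt8}+O\big((\ln n)^{1/3}\big).$$

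For Eq. 6, let $\lambda=2\sqrt q/(q+1)=\operatorname{sech}(\frac12\ln q)$, and take $a=\frac12(1-\delta)\ln q$. Since $\tau\le1/(1-\lambda)$,

$$c\ge\frac{\operatorname{sech}a-\lambda}{1-\lambda}=\Omega_q(\delta).$$

Eq. 6 now follows from Eq. 4 in the same way. ■

Eq. 5 is the upper bound of Theorem 1.1.

## 3 Chains with a large gap

Our examples are random walks on covering graphs. Call a function on a covering graph *balanced* if it sums to zero on every fiber. The balanced functions are the orthogonal complement of the functions that are constant on fibers. The transition matrix preserves both spaces.

We use the following theorem of Marcus, Spielman and Srivastava [17, Th. 5.3], stated in terms of the lifts of Bilu and Linial [4].

**Theorem 3.1 ([17])** *Let $q\ge2$ be an integer. Every $(q+1)$-regular graph has a two-fold cover in which all eigenvalues of the random walk on balanced functions are at most $2\sqrt q/(q+1)$.*

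Start from a connected $(q+1)$-regular graph $G_0$ and apply the theorem $k$ times. This produces a $2^k$-fold cover $G_k$ of $G_0$. A function on $G_k$ that is balanced over $G_0$ is the orthogonal sum of a function balanced over $G_{k-1}$ and the pull-back of a function on $G_{k-1}$ balanced over $G_0$. By induction, the eigenvalue bound holds for all functions balanced over $G_0$.

In particular, the eigenvalue 1 is simple, so $G_k$ is connected. If $G_0$ is the complete graph $K_{q+2}$, whose nontrivial eigenvalues are negative, then $\lambda_1(G_k)\le2\sqrt q/(q+1)$.

Let $G^{(j)}$ be the graph obtained from $G$ by replacing each edge with a path of $j$ edges. Then $G_k^{(j)}$ is a $2^k$-fold cover of $G_0^{(j)}$. The effect of subdivision on eigenvalues is classical (compare [2]), and we include the calculation.

**Lemma 3.2** *Let $G_0$ be connected and cubic. All eigenvalues of the random walk on $G_k^{(j)}$ on functions balanced over $G_0^{(j)}$ are at most $\cos(\theta/j)$. If $G_0=K_4$, then $\lambda_1(G_k^{(j)})\le\cos(\theta/j)$.*

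**Proof** The graph is connected, so only constants have eigenvalue 1. Suppose that $f$ is an eigenfunction with eigenvalue $\cos\varphi$, where $0<\varphi<\theta/j$. Its values $f_0,\dots,f_j$ along a subdivided edge satisfy $f_{i-1}+f_{i+1}=2f_i\cos\varphi$, and so

$$f_i=\frac{f_0\sin((j-i)\varphi)+f_j\sin(i\varphi)}{\sin(j\varphi)} .$$

Hence the restriction of $f$ to the vertices of $G_k$ is not zero. Let $P_k$ be the transition matrix of $G_k$. At a vertex $u$ of $G_k$, the eigenvalue equation reads

$$f(u)\cos\varphi\,\sin(j\varphi)=f(u)\sin((j-1)\varphi)+(P_kf)(u)\sin\varphi ,$$

which simplifies to $(P_kf)(u)=f(u)\cos(j\varphi)$.

Thus the restriction of $f$ is an eigenfunction of $P_k$, with eigenvalue strictly between $\cos\theta=2\sqrt2/3$ and 1. This is impossible if $f$ is balanced. When $G_0=K_4$, it is impossible for any $f$. ■

### 3.1 Examples

By Eq. 2 with unit lengths, $\sqrt\mu$ is at least the mean graph distance between two independent samples from $\pi$ (see [13, Cor. 4.5]).

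**Ramanujan graphs.** Let $G_0=K_{q+2}$, so that $G_k$ has $n_k=(q+2)2^k$ vertices. A ball of radius $r$ in $G_k$ contains at most $3q^r$ vertices. The mean distance is therefore at least

$$\sum_{0\le r\le\log_qn_k}\Big(1-\frac{3q^r}{n_k}\Big)\ge\log_qn_k-O(1).$$

The same count applies to every connected $(q+1)$-regular graph, and in particular to every Ramanujan graph. Taking the largest $k$ with $n_k\le n$ and using Eq. 6, we obtain the exact leading term.

**Theorem 3.3** *Fix an integer $q\ge2$. The supremum of $\sqrt\mu$ over all chains with at most $n$ states and $\lambda_1\le2\sqrt q/(q+1)$ equals $\log_qn+O_q((\ln n)^{1/3})$.*

For $q=2$, these graphs give $\mathrm{gap}(n)\ge0.119\ln^2n$ for large $n$. Subdivision does slightly better.

**Subdivided cubic graphs.** Let $G_0=K_4$ and $n_k=4\cdot2^k$. The graph $G_k^{(j)}$ has $n_k(3j-1)/2$ vertices and $3jn_k$ directed edges. Each vertex has stationary probability at most $1/(jn_k)$.

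Assign every vertex to a nearest vertex of $G_k$. At most $3j$ vertices are assigned to the same one. For an integer $r$, two vertices at distance at most $jr$ are assigned to vertices at distance at most $r+1$ in $G_k$. Consequently every ball $B$ of radius $jr$ satisfies

$$|B|\le18j\,2^r,\qquad\pi(B)\le18\cdot2^r/n_k. \tag{7}$$

As above, the mean distance is at least $j(\log_2n_k-O(1))$, with an absolute implied constant. By Lemma 3.2, for large $k$,

$$\frac\mu\tau\ge j^2\big(1-\cos(\theta/j)\big)\big(\log_2n_k-O(1)\big)^2 .$$

Given $n$, take $j=\lceil\ln n\rceil$ and the largest $k$ for which the graph has at most $n$ vertices. Then $\log_2n_k=\log_2n-O(\ln\ln n)$, and so

$$\mathrm{gap}(n)\ge\Big(\frac{\theta^2}2-o(1)\Big)\log_2^2n .$$

Since $\theta^2/(2\ln^22)=0.12018\ldots$, this completes the proof of Theorem 1.1.

**Independent birth-death chains.** The leading term in Proposition 2.2 is sharp for every real $q>1$. Let $\lambda=2\sqrt q/(q+1)$. With $a$ chosen as in the proof of Eq. 6, the proposition gives $\mathbf E\max_ig_i\le(1+o(1))\log_qN$ whenever $\lambda_1\le\lambda$.

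Consider the chain on $\{0,\dots,N-1\}$ that steps up with probability $1/(q+1)$ and down with probability $q/(q+1)$, and stays put when the step is impossible. Its nontrivial eigenvalues are $\lambda\cos(\pi i/N)$, $1\le i<N$ [9, Ch. XVI.3]. Run $N$ independent copies, all moving at every step. The eigenvalues multiply, so the resulting chain has $\lambda_1\le\lambda$.

Let $x_i$ be the position of copy $i$, and let $g_i=x_i-\mathbf Ex_i$. These functions satisfy the hypotheses of Proposition 2.2. We have $\mathbf Ex_i\le1/(q-1)$, and $x_i\ge r$ with probability at least $(1-1/q)q^{-r}$ for $0\le r<N$. Hence, for large $N$,

$$\mathbf E\max_ig_i\ge\sum_{1\le r\le\log_qN}\Big(1-e^{-N(1-1/q)q^{-r}}\Big)-\frac1{q-1}=\log_qN-O_q(1).$$

**Remark 1** *In the last example, $(\mathbf E\max_ig_i)^2/\tau\ge(1-\lambda-o(1))\log_q^2N$, and $(1-\lambda)/\ln^2q$ tends to $1/8$ as $q\to1$. So $1/8$ is the exact constant for the maximal inequality. The example has $N^N$ states, however, and does not settle the constant in Theorem 1.1.*

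## 4 The constant in Bourgain's theorem

A map $\psi$ from a metric space $(X,d)$ to a Hilbert space is *non-contracting* if $\|\psi(x)-\psi(y)\|\ge d(x,y)$ for all $x,y$. Let $c_2(X)$ be the infimum of the Lipschitz constants of such maps. Let $c_2(n)$ be the supremum of $c_2(X)$ over spaces with at most $n$ points. The proof of [13, Th. 4.4] shows that $\mathrm{gap}(n)\le c_2(n)^2$.

**Theorem 4.1** *We have $c_2(n)\le(1/\sqrt2+o(1))\ln n$.*

We embed $X$ by the square root of a heat kernel, taken at all times at once. Heat kernel embeddings go back to [1]. The idea of controlling an integral over all times by the total dissipation of entropy is taken from the work of Gurel-Gurevich, Nachmias and Sachdeva [12] on electrical flows.

Let $w$ be a symmetric, strictly positive probability distribution on the ordered pairs of distinct points of $X$. Define

$$\pi(u)=\sum_{v\ne u}w(u,v),\qquad J(u,v)=\frac{w(u,v)}{d(u,v)^2}.$$

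The continuous-time chain that jumps from $u$ to $v$ at rate $J(u,v)/\pi(u)$ is reversible with respect to $\pi$. Write its transition probabilities as $h_t(x,u)\pi(u)$. The kernel $h_t$ is symmetric, is positive for $t>0$, and tends to 1 exponentially fast. For fixed $x$, the function $h=h_t(x,\cdot)$ satisfies

$$\sum_u\pi(u)f(u)\,\partial_th(u)=-\frac12\sum_{u\ne v}J(u,v)\big(f(u)-f(v)\big)\big(h(u)-h(v)\big) \tag{8}$$

for every $f$.

We first bound the distance that the chain travels. The proof is a version of Davies's method [7] in $L^{1+\alpha}$ with $\alpha$ small. It needs no bound on the lengths of individual jumps.

**Lemma 4.2** *For every $\epsilon\in(0,1)$ there is an $L_0$, depending only on $\epsilon$, with the following property. If $L\ge L_0$, $\pi(x)\ge e^{-L}$, $r>0$ and $0<t\le2(1-\epsilon)r^2/L$, then*

$$\sum_{u:\,d(x,u)\ge r}\pi(u)h_t(x,u)\le\epsilon .$$

**Proof** Set $K=(4/\epsilon)\ln(2/\epsilon)$, $\eta=\epsilon/4$ and $\alpha=K/L$. Choose $L_0$ so that $\alpha\le\eta^2e^{-2K}/8$. In particular, $\alpha\le\eta$. With $h=h_t(x,\cdot)$, define

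$$\phi(u)=2K\min\Big(\frac{d(x,u)}r,1\Big),\qquad W(u)=e^{\phi(u)}h(u)^{1+\alpha},\qquad U(t)=\sum_u\pi(u)W(u).$$

By Eq. 8, $U'(t)=\frac{1+\alpha}2\sum_{u\ne v}J(u,v)T(u,v)$, where

$$T(u,v)=\big(e^{\phi(v)}h(v)^\alpha-e^{\phi(u)}h(u)^\alpha\big)\big(h(u)-h(v)\big).$$

We claim that

$$T(u,v)\le\frac{e^\eta}{8\alpha}\big(\phi(u)-\phi(v)\big)^2\big(W(u)+W(v)\big). \tag{9}$$

By symmetry, assume that $s=\ln(h(u)/h(v))\ge0$. Let $\Delta=\phi(v)-\phi(u)$ and $b=\Delta-\alpha s$. Then

$$T(u,v)=W(u)(e^b-1)(1-e^{-s}),\qquad W(v)=W(u)e^{b-s}.$$

If $b\le0$, Eq. 9 is trivial. Otherwise,

$$\frac{T(u,v)}{W(u)+W(v)}\le(e^b-1)\tanh(s/2).$$

If $0<b\le\eta$, the right-hand side is at most $e^\eta bs/2$. This is at most $e^\eta\Delta^2/(8\alpha)$, because $\Delta^2=(b+\alpha s)^2\ge4\alpha bs$. If $b>\eta$, then $\eta<b\le\Delta\le2K$, and the right-hand side is at most $e^{2K}\le\eta^2/(8\alpha)\le\Delta^2/(8\alpha)$. This proves Eq. 9.

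Now $|\phi(u)-\phi(v)|\le2Kd(u,v)/r$, and $\sum_{v\ne u}J(u,v)d(u,v)^2=\pi(u)$. Summing Eq. 9 gives

$$U'(t)\le(1+\alpha)e^\eta\,\frac{KL}{2r^2}\,U(t).$$

We have $U(0)=\pi(x)^{-\alpha}\le e^K$, and

$$(1+\alpha)e^\eta(1-\epsilon)\le e^{\epsilon/2}(1-\epsilon)\le1-\epsilon/2.$$

Hence $U(t)\le e^{2K-\epsilon K/2}$ for $t$ in the stated range.

The points with $h(u)<\epsilon/2$ contribute at most $\epsilon/2$ to the sum in the lemma. Every other point with $d(x,u)\ge r$ has $W(u)\ge e^{2K}(\epsilon/2)h(u)$, since $\alpha\le1$. Together, these points contribute at most $(2/\epsilon)e^{-\epsilon K/2}=\epsilon/2$. ■

Let $\Psi(x)$ be the function $(t,u)\mapsto\sqrt{h_t(x,u)}-1$. It belongs to the Hilbert space $L^2((0,\infty)\times X,\,dt\otimes\pi)$.

**Lemma 4.3** *If $|X|=n$, then*

$$\sum_{x\ne y}w(x,y)\frac{\|\Psi(x)-\Psi(y)\|^2}{d(x,y)^2}\le\frac{\ln n}2 .$$

**Proof** Fix $u$, write $h=h_t(u,\cdot)$, and let $H_u(t)=\sum_x\pi(x)h(x)\ln h(x)$. Then $H_u(0)=\ln(1/\pi(u))$ and $H_u(\infty)=0$. By Eq. 8 and the inequality $(A-B)(\ln A-\ln B)\ge4(\sqrt A-\sqrt B)^2$,

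$$-H_u'(t)\ge2\sum_{x\ne y}J(x,y)\Big(\sqrt{h_t(u,x)}-\sqrt{h_t(u,y)}\Big)^2 .$$

Integrate over $t$, average over $u$ with respect to $\pi$, and use the symmetry of $h_t$. The sum in the lemma is then at most $\frac12\sum_u\pi(u)\ln(1/\pi(u))\le\frac12\ln n$. ■

**Proof of Theorem 4.1** By adding points, we may assume that $|X|=n$. Fix $\epsilon\in(0,1/4)$, let $L=\ln(n/\epsilon)$, and assume that $n$ is large enough that $L\ge L_0$.

Let $\omega$ be any symmetric probability distribution on the ordered pairs of distinct points. Apply the construction above to

$$w=(1-\epsilon)\,\omega+\frac\epsilon{n(n-1)} .$$

Then $\pi(x)\ge\epsilon/n=e^{-L}$ for every $x$.

Let $x\ne y$ and $r=d(x,y)/2$. The open balls of radius $r$ about $x$ and $y$ are disjoint. Suppose that $0<t\le(1-\epsilon)d(x,y)^2/(2L)$. By Lemma 4.2, the chain started at either point lies outside that point's ball at time $t$ with probability at most $\epsilon$. Applying the Cauchy–Schwarz inequality on the ball about $x$ and on its complement, we get

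$$\sum_u\pi(u)\sqrt{h_t(x,u)h_t(y,u)}\le2\sqrt\epsilon .$$

Integrating over these values of $t$ gives

$$\|\Psi(x)-\Psi(y)\|^2\ge(1-2\sqrt\epsilon)(1-\epsilon)\frac{d(x,y)^2}L .$$

Rescale $\Psi$, and use Lemma 4.3 together with $\omega\le w/(1-\epsilon)$. We obtain a non-contracting map $\psi$ with

$$\sum_{x\ne y}\omega(x,y)\frac{\|\psi(x)-\psi(y)\|^2}{d(x,y)^2}\le C,\qquad C=\frac{L\ln n}{2(1-2\sqrt\epsilon)(1-\epsilon)^2}. \tag{10}$$

It remains to remove the dependence on $\omega$, which we do by the usual duality argument (see [14]). Let $\mathcal K$ be the set of arrays $\big(\|\psi(x)-\psi(y)\|^2/d(x,y)^2\big)_{x\ne y}$ with $\psi$ non-contracting. Taking direct sums shows that $\mathcal K$ is convex.

Let $C'>C$, and suppose that $\mathcal K$ misses the open convex set of arrays with all entries less than $C'$. A separating functional has non-negative coefficients. After normalizing and symmetrizing, it is a distribution $\omega$ under which every member of $\mathcal K$ has mean at least $C'$. This contradicts Eq. 10. Hence $c_2(X)^2\le C$, and the theorem follows because $\epsilon$ is arbitrary. ■

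### 4.1 Lower bounds

Linial, Magen and Naor [15] bounded the distortion of a regular graph from below in terms of its girth and its spectral gap. By passing to a subdivided cover, we need no spectral assumption on the original graph.

**Theorem 4.4** *Let $G_0$ be a connected cubic graph of girth $g$. For $j,k\ge1$, the shortest-path metric of the graph $G_k^{(j)}$ of Section 3 satisfies*

$$c_2\big(G_k^{(j)}\big)^2\ge(1-2^{-k})\,j^2\big(1-\cos(\theta/j)\big)\,g^2 .$$

**Proof** Let $\psi$ be non-contracting with Lipschitz constant $C$. Let $P$, $\pi$ and $Q$ refer to the random walk on $G_k^{(j)}$, and note that $\pi$ is constant on each fiber over $G_0^{(j)}$. Subtract from $\psi$ its average on each fiber, and call the result $\psi_0$. Every coordinate of $\psi_0$ is balanced, so Lemma 3.2 gives

$$C^2\ge\sum_{x,y}Q(x,y)\|\psi(x)-\psi(y)\|^2=2\langle\psi,(I-P)\psi\rangle_\pi\ge2\big(1-\cos(\theta/j)\big)\,\mathbf E\|\psi_0\|^2 .$$

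Choose $x$ according to $\pi$, and $y$ uniformly in the fiber of $x$. The mean of $\|\psi(x)-\psi(y)\|^2$ is $2\,\mathbf E\|\psi_0\|^2$.

With probability $1-2^{-k}$, we have $y\ne x$. In that case, a shortest path from $x$ to $y$ projects to a non-backtracking walk in $G_0^{(j)}$ that returns to its starting point. Such a walk contains a cycle, so its length is at least $jg$. Thus $2\,\mathbf E\|\psi_0\|^2\ge(1-2^{-k})j^2g^2$. ■

**Corollary 4.5** *Suppose that there are connected cubic graphs with $m\to\infty$ vertices and girth at least $(\gamma-o(1))\log_2m$, where $\gamma>0$. Then*

$$\limsup_{n\to\infty}\frac{c_2(n)}{\ln n}\ge\frac{\gamma\,\theta}{\sqrt2\,\ln2}=(0.34668\ldots)\,\gamma .$$

**Proof** The graph $G_k^{(j)}$ has at most $2^{k+1}jm$ vertices. Apply Theorem 4.4, letting first $m$ and then $j$ and $k$ tend to infinity. ■

**Known graphs of large girth.** Weiss [22] proved that $\gamma=4/3$ is attainable, which gives the lower bound $0.462$. The recent preprint [10, Th. 2] constructs connected cubic graphs of girth at least $\frac32\log_2m-O(1)$. With Theorem 4.1, this yields

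$$0.52<\limsup_{n\to\infty}\frac{c_2(n)}{\ln n}\le\frac1{\sqrt2}=0.7071\ldots$$

Already $0.462^2>0.21>1/8$. Hence the inequality $\mathrm{gap}(n)\le c_2(n)^2$ cannot give the upper bound of Theorem 1.1.

**The Moore bound.** Counting the vertices in a ball shows that $\gamma\le2$, and as far as we know no smaller upper bound has been proved. If $\gamma=2$ is attainable, Corollary 4.5 gives $0.6933$, and the constant in Theorem 4.1 is within 2% of optimal. Conversely, replacing $1/\sqrt2$ by $0.69$ in Theorem 4.1 would prove that every large cubic graph on $m$ vertices has girth at most $1.991\log_2m$.

## 5 The Laplacian of a graph

Let $G$ be a connected graph with $n$ vertices, directed edge set $E$ and Laplacian $\mathcal L$. Let $1/\tau_{lap}$ be the smallest positive eigenvalue of $\mathcal L$. Kahale's bound on $\tau_{lap}$ [13, Sec. 5] is

$$\mu_{lap}=\max_l\frac{\sum_{x,y}\mathrm{dist}_l(x,y)^2}{n\sum_{(x,y)\in E}l(x,y)^2}.$$

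**Proposition 5.1** *Theorem 1.1 remains true if $\mathrm{gap}(n)$ is replaced by the maximum of $\mu_{lap}/\tau_{lap}$ over connected graphs with at most $n$ vertices. The lower bound holds for graphs of maximum degree 3.*

**Proof** The chain $P=I-\mathcal L/n$ has $\tau=n\tau_{lap}$ and $\mu=n\mu_{lap}$. The upper bound therefore follows from Eq. 5.

For the lower bound, take the graphs $G_k^{(j)}$ of Subsection 3.1, with the same choice of $j$ and $k$. Let $\tau$ and $\pi$ refer to the random walk on such a graph. All degrees are at least 2, so $\pi(x)\ge2/|E|$. For $f$ with $\sum_xf(x)=0$, Eq. 1 gives

$$\sum_xf(x)^2\le\sum_x\big(f(x)-\mathbf Ef\big)^2\le\frac{|E|}2\,\mathrm{Var}f\le\frac\tau2\,f^t\mathcal Lf .$$

Thus $\tau_{lap}\le\tau/2$.

The graph has at least $jn_k$ vertices. By Eq. 7, the mean distance between two uniformly chosen vertices is at least $j(\log_2n_k-O(1))$. The ratio of the number of vertices to $|E|$ is $(3j-1)/(6j)$. Using unit lengths and Lemma 3.2, we conclude that

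$$\frac{\mu_{lap}}{\tau_{lap}}\ge\Big(1-\frac1{3j}\Big)j^2\big(1-\cos(\theta/j)\big)\big(\log_2n_k-O(1)\big)^2=\Big(\frac{\theta^2}2-o(1)\Big)\log_2^2n .\qquad■$$
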